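\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\plog}{\mathrm{polylog}}

\begin{document}
\title{Consistency of Unsupervised Nearest Neighbor and Plug-in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency of Unsupervised Classification}
\institute{}
\maketitle

\begin{abstract}
Unsupervised classification clusters a sample by searching for the labeling from which a classifier learns with the smallest error. For nonparametric classifiers this error has been bounded one labeling at a time, which does not determine the outcome of the search. We determine the outcome when the hold-out error itself is minimized over all balanced labelings. Let $f$ be the density of the data in $\R^d$, $d\ge2$, and let $S$ be the cluster boundary. For the $k$-nearest neighbor classifier, with any fixed $k$ and any number of clusters, the optimal labelings converge almost surely to the set of partitions minimizing $\int_S f^{1-1/d}$. For the Gaussian plug-in classifier with two clusters and a polynomial range of bandwidths, the limiting criterion is $\int_S f^{1/2}$, and we find the optimal error with its exact constant. Our method also shows that balanced cuts of the giant component of the $k$-nearest neighbor graph are consistent for a large constant $k$. Earlier results need $k\gg\log n$.
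\end{abstract}

\section{Introduction}

A clustering has no true labels to be checked against, so every method supplies its own criterion. Unsupervised classification borrows one from supervised learning: a labeling is good if a classifier can learn it. Xu et al.\ \cite{Xu} developed this idea for the support vector machine, and Karnin et al.\ \cite{Karnin} studied its complexity. Yang and Huang \cite{YH} carried it over to the nearest neighbor (NN) and plug-in classifiers; see also \cite{YL}. For a fixed labeling, they estimate the error of a smoothed NN rule and bound that of the plug-in rule by graph cuts. They relate the second cut to the weighted boundary volume $\int_Sf$ of \cite{NBN}, and hence to Low Density Separation \cite{CZ}. This leaves open what the method returns. The labeling is selected among exponentially many after the data are seen, and it can exploit every accident of the sample.

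The closest results on minimizers concern graph cuts. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} proved that they $\Gamma$-converge to weighted perimeters. Consistency of balanced cuts is proved in \cite{GTSB,MP} for geometric graphs and in \cite{GT} for $k$-NN graphs, where the weight $f^{1-1/d}$ had been found for fixed cuts in \cite{MLH}. These consistency theorems need degrees much larger than $\log n$, so that the sample looks like a continuum at the scale of an edge. At bounded degree there are homogenization theorems for uniformly spaced random lattices \cite{ACR,BCR}, for bond percolation \cite{Gold}, and for pair interactions on a homogeneous planar Poisson process \cite{BP}. They do not cover the errors studied here. The $k$-NN rule sees only a bounded number of points of an inhomogeneous sample, and the error of a vote is not a sum over pairs.

We measure the error by holding out points, each point being kept for training with probability $q\in(0,1)$. We prove that the smallest error of a balanced labeling is almost surely asymptotic to
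\begin{align*}
&\sigma\,n^{-1/d}\,\min_S\int_Sf^{1-1/d}&&\text{for the $k$-NN classifier,}\\
&(4\pi)^{-d/4}\Big(\frac{1-q}{q\,n\,h^{d-2}}\Big)^{1/2}\min_S\int_Sf^{1/2}&&\text{for the plug-in classifier with bandwidth $h$.}
\end{align*}
Here $S$ ranges over boundaries of balanced partitions, and $\sigma\in(0,\infty)$ does not depend on $f$. The optimal labelings converge to the minimizing partitions. Thus both classifiers perform low density separation, and neither has $\int_Sf$ as its criterion. The first result holds for a whole class of rules based on neighbor ranks.

We use several classical devices: Peierls contours, De Giorgi's averaging argument for changing boundary values, and the coarea argument from the theory of phase transitions \cite{Modica}. Two steps are particular to our problem. For NN rules, we find an intermediate scale at which an arbitrary labeling of small error is mostly flat and the sample is effectively homogeneous. For the plug-in rule, we construct labelings that cancel the sampling noise in their own votes.

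Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} treats the two classifiers and draws the consequences for low density separation and graph cuts. Section~\ref{sec:end} concludes.

\section{The Model}\label{sec:model}

Let $X_1,X_2,\dots$ be independent with density $f$ on $\Omega\subset\R^d$, $d\ge2$. We assume throughout:

\textbf{(A1)} $\Omega$ is bounded, open and convex, and $0<f_{\min}\le f\le f_{\max}$.

\textbf{(A2)} $f$ is H\"older continuous with exponent $\gamma\in(0,1]$.

\subsection*{The Training Scheme and Its Error}

A labeling $y$ gives each of $X_1,\dots,X_n$ a label $y_l\in\{1,\dots,Q\}$, where $Q\ge2$. It says nothing about points outside the sample, so we test on sample points. Fix $q\in(0,1)$ and let $T$ contain each index independently with probability $q$. Let $F_{T,y}$ be the classifier trained on $\{(X_m,y_m):m\in T\}$. The misclassification error of $y$ is
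\begin{equation}\label{eq:error}
R_n(y)=\frac1n\sum_{l=1}^nP_T\big(F_{T\setminus\{l\},y}(X_l)\ne y_l\big).
\end{equation}

\subsection*{Partitions and Convergence}

A \emph{partition} is a function $u=(1_{A_1},\dots,1_{A_Q})$ of bounded variation, where the sets $A_i$ partition $\Omega$. For $Q$ vectors $g_i\in\R^d$ put $|g|_*=\frac12\sum_i|g_i|$. The weighted volume of the cluster boundary $S=\Omega\cap\bigcup_i\partial^*A_i$ is
\[
W_p(u)=\int_Sf^p\,d\mathcal H^{d-1}=\int_\Omega f^p\,d|Du|_* .
\]
We write $y^n\to u$ if $n^{-1}\sum_{l:y^n_l=i}\delta_{X_l}$ converges weakly to $1_{A_i}f\,dx$ for every $i$.

\begin{definition}\label{def:gamma}
We say that $R_n/a_n$ $\Gamma$-converges to $W_p$ if the following hold.
\begin{enumerate}
\item[(i)] Almost surely, whenever $R_n(y^n)/a_n$ is bounded along a subsequence, there is a further subsequence along which $y^n$ converges to a partition $u$ and $\liminf R_n(y^n)/a_n\ge W_p(u)$.
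\item[(ii)] For each partition $u$, almost surely there are labelings $y^n\to u$ such that $\limsup R_n(y^n)/a_n\le W_p(u)$.
\end{enumerate}
\end{definition}

Every partition is an $L^1$ limit of polyhedral partitions along which $W_p$ converges \cite{BCG}. By a diagonal argument, it suffices to prove (ii) for polyhedral $u$ and up to an arbitrarily small error.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Polynomially many such events with uniform bounds can be intersected, and the Borel--Cantelli lemma applies to them. We prove these events for a Poisson process of intensity $nf$. Conditioning on its having $n$ points, which has probability of order $n^{-1/2}$, transfers them to the sample. The letters $c,C$ and the sign $\lesssim$ refer to positive constants independent of $n$ and of the labeling, and $\plog$ stands for a fixed power of $\log n$.

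For $\tau\in(0,\frac12)$, let $\psi_\tau$ be $0$ on $[0,\tau]$, $1$ on $[1-\tau,1]$, and affine in between.

\section{Main Results}\label{sec:main}

We first prove $\Gamma$-convergence for each classifier, and then deduce the behavior of the optimal labelings.

\subsection{Unsupervised Classification by Nearest Neighbor Rules}

\begin{definition}
A \emph{local rule} is a function $\Psi$ from label sequences $a=(a_0,a_1,\dots)$ to $[0,1]$ with the following properties.

\textbf{(R1)} $\Psi$ is invariant under permutations of the $Q$ labels and vanishes on constant sequences. If $a_j=a'_j$ for all $j<r$, then $|\Psi(a)-\Psi(a')|\le Ce^{-cr}$.

\textbf{(R2)} There is $k$ such that $\Psi(a)\ge ce^{-Cr}$ whenever some label other than $a_0$ occurs at least $k$ times among $a_1,\dots,a_r$.
\end{definition}

For a point $x$ of a finite labeled set $\cP$, list the other points $x_1,x_2,\dots$ by increasing distance from $x$. Put $e(x,y;\cP)=\Psi(y(x),y(x_1),y(x_2),\dots)$, padding the sequence with $y(x)$. We omit $\cP$ when it is the whole sample. The error of the rule is $R_n(y)=n^{-1}\sum_xe(x,y)$.

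For the $k$-NN classifier, retain each of $a_1,a_2,\dots$ with probability $q$. Let $\Psi(a)$ be the probability that the plurality vote of the first $k$ retained entries, with ties broken uniformly, differs from $a_0$. A binomial tail bound gives (R1), and (R2) holds with the bound $q^k(1-q)^r$. The resulting error equals (\ref{eq:error}) up to $O(e^{-cn})$, which accounts for training sets with fewer than $k$ points.

Put $N=n^{1/d}$. Unless stated otherwise we dilate space by $N$, so that the process $\cP$ has intensity between $f_{\min}$ and $f_{\max}$. We still call this intensity $f$.

We often use concentration of \emph{local sums}. Suppose that nonnegative variables are attached to polynomially many cells of side at least a constant. Suppose each is at most $\plog$ and is determined by the points within distance $\plog$ of its cell. Then for fixed $\eps>0$ their sum $Z$ satisfies $|Z-\E Z|\le\eps\E Z+\plog$ w.o.p. To see this, split the cells into $\plog$ independent families and use Chernoff's bound. Variables that are at most $\plog$ only w.o.p.\ are truncated first.

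W.o.p.\ every ball of radius $\log n$ centered in the domain contains between $c\log^dn$ and $C\log^dn$ points. By (R1), points farther than $\log n$ from $x$ then affect $e(x,y)$ by less than any power of $1/n$. Moreover, for a deterministic set $A$ and function $\rho\ge0$, Mecke's formula and concentration of local sums give, w.o.p.,
\begin{equation}\label{eq:tail}
\sum_{x\in\cP\cap A}e^{-c\,\#(\cP\cap B(x,\rho(x)))}\lesssim\int_Ae^{-c'\rho(x)^d}dx+\plog .
\end{equation}
For this, first replace $\rho$ by $\min(\rho,\log n)$. These facts also hold in a large cube.

Consider a grid of cubic cells of large side $\ell$. A cell is \emph{regular} if it has between $f_{\min}\ell^d/2$ and $2f_{\max}\ell^d$ points. It is \emph{good} if all cells within distance $20d\ell$ are regular, and \emph{bad} otherwise. A good cell $z$ is \emph{pure} if all points of the concentric cube $3z$ have the same label. Pure cells that touch have the same label. Badness has a bounded range of dependence, measured in cells, and away from the boundary
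\begin{equation}\label{eq:cell}
P(z\text{ is bad})\le e^{-c\ell^d},\qquad \sum_{x\in3z}e(x,y)\ge e^{-C\ell^d}\quad\text{if $z$ is good but not pure.}
\end{equation}
For the second claim, some label occurs $k$ times in $3z$, and some $x\in3z$ has another label. All points of $3z$ are among the first $C\ell^d$ neighbors of $x$, so (R2) applies.

Put $\beta=\gamma/(d+2\gamma)$ and $\lambda=N^{\beta/4}$. Tile space by \emph{boxes} of side $\lambda$, and call a box $B$ \emph{inner} if $5B\subset N\Omega$. W.o.p.\ every inner box contains $(1+o(1))\int_Bf$ points.

\begin{lemma}\label{lem:rigid}
For every $\eps>0$ there is $c_\eps>0$ such that w.o.p.\ the following holds for all inner boxes $B$ and all labelings $y$. If $\sum_{x\in5B}e(x,y)\le c_\eps\lambda^{d-1}$, then all but $\eps\lambda^d$ of the points in $3B$ have the same label.
\end{lemma}
\begin{proof}
Fix a small $\eps'>0$. Cut $3B$ into $M^d$ cells of side $\ell\in[\ell_*,2\ell_*]$, where $\ell_*$ is a large constant depending on $\eps'$. Regard cells as adjacent if they touch. At most $C^j$ connected sets of $j$ cells contain a given cell. By (\ref{eq:cell}), w.o.p.\ every connected set of at least $\log^2n$ cells is at least half good. The same count shows that the mean size of the bad component of a cell, taken to be $0$ for a good cell, tends to $0$ as $\ell_*\to\infty$. By concentration of local sums, w.o.p.\ the squared sizes of the bad components sum to at most $\eps'M^d$, and the irregular cells contain at most $\eps'\lambda^d$ points. These events do not involve $y$.

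If $c_\eps$ is small, (\ref{eq:cell}) shows that at most $\eps'M^{d-1}$ cells are good but not pure. Let $H$ range over the components of the set of cells that are not pure. Treat separately those with no good cell, the others of size below $\log^2n$, and the rest. This gives
\begin{equation}\label{eq:clusters}
\sum_H|H|^{\frac d{d-1}}\le\eps'M^d+M^{d-1}\log^4n+(2\eps'M^{d-1})^{\frac d{d-1}}\lesssim\eps'M^d.
\end{equation}

View the cells as the vertices of the grid graph $\{1,\dots,M\}^d$, and let $A$ be the set of pure cells with a given label. Every edge leaving $A$ ends in some $H$. Let $\partial_H$ be the set of those ending in $H$. The four cells of an elementary square touch each other, so the square contains an even number of edges of each $\partial_H$. Elementary squares generate all cycles. Hence $\partial_H$ is the edge boundary of a set $I_H$, which we take to be the smaller side. The isoperimetric inequality in the grid gives $|I_H|\lesssim|H|^{d/(d-1)}$.

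The function $1_A+\sum_H1_{I_H}$ is constant modulo $2$. So $\min(|A|,M^d-|A|)\lesssim\eps'M^d$ by (\ref{eq:clusters}). Since all but $C\eps'M^d$ cells are pure, one label occupies all but $C\eps'M^d$ cells. The other cells contain at most $C\eps'\lambda^d$ points.\qed
\end{proof}

We next define the cost of a unit of boundary. Let $D_t=(-t/2,t/2)^d$ and let $\cP_t$ be a Poisson process of unit intensity in $D_t$. Let $y^0$ be the flat labeling, equal to $1$ where $x_d>0$ and to $2$ elsewhere. Put
\[
m_t=\min\Big\{\sum_{x\in\cP_t}e(x,y;\cP_t):\ y=y^0\text{ outside }D_{t-\sqrt t}\Big\},\qquad
\sigma=\liminf_{t\to\infty}\frac{\E m_t}{t^{d-1}} .
\]
Taking $y=y^0$ and using (R1) shows that $\sigma<\infty$.

\begin{lemma}\label{lem:conc}
For all $\eps,A>0$, we have $P\big(m_t<(\sigma-\eps)t^{d-1}\big)=O(t^{-A})$.
\end{lemma}
\begin{proof}
In this proof $t$ replaces $n$ in our conventions. Cut $D_t$ into cells with $\ell^d\sim b_0\log t$, where $b_0$ is a small constant. Let $m_t^z$ be the minimum after the points in cell $z$ are resampled, and put $V=\sum_z\E[(m_t^z-m_t)_+^2\mid\cP_t]$. Theorem 2 of \cite{BBLM} states that
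\[
\|(\E m_t-m_t)_+\|_r\le C\sqrt r\,\|V\|_{r/2}^{1/2}\qquad(r\ge2).
\]
Each moment of $V$ is polynomially bounded in $t$, and $d/2\le d-1$. By Markov's inequality it suffices to show that $V\le t^{d-c}$ w.o.p.

Let $y$ be optimal. Call $z$ \emph{inert} if all cells within distance $20d\ell$ are pure, and $z$ is at distance at least $\log t$ from $\partial D_t$, $\partial D_{t-\sqrt t}$ and $\{x_d=0\}$. W.o.p.\ $m_t\le t^{d-1}\plog$ and there are at most $t^{d-cb_0}$ bad cells. By (\ref{eq:cell}), at most $Ct^{Cb_0}m_t$ cells are good but not pure. So for small $b_0$, all but $t^{d-c}$ cells are inert.

After resampling $z$, keep the old labels. Give the new points the surrounding label if $z$ is inert, and label them by $y^0$ otherwise. This respects the boundary condition. Up to a negligible amount, only the new points and the $\plog$ points within distance $\log t$ of $z$ can raise the cost, each by at most $1$.

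If $z$ is inert, each of them raises it by at most $Ce^{-c\ell^d}$. Indeed, a point within distance $3\sqrt d\,\ell$ of $z$ shares its label with its first $c\ell^d$ neighbors. For a point $x$ farther away, the ball $B(x,\dist(x,z))$ contains a regular cell near $z$, so the first $c\ell^d$ neighbors of $x$ are unchanged. Hence $V\le(t^{d-c}+t^{d-cb_0})\plog$.\qed
\end{proof}

Call a cube in $N\Omega$ \emph{admissible} if its side lies in $[N^{\beta/2},N^{2\beta}]$, and its center, side and orientation belong to fixed $n^{-1}$-nets of polynomial size.

\begin{lemma}\label{lem:cube}
For every $\eps>0$ there is $\xi>0$ such that w.o.p.\ the following holds. Let $D$ be an admissible cube of side $t$, with density $f_0$ at its center. Suppose that, apart from $\xi t^d$ points, $y$ takes one label on one side of a midplane of $D$ and another label on the other side. Then
\[
\sum_{x\in D}e(x,y)\ge(\sigma-\eps)f_0^{1-1/d}\,t^{d-1}.
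\]
\end{lemma}
\begin{proof}
The likelihood ratio of $\cP\cap D$ with respect to a process of constant intensity $f_0$ has second moment
\[
\exp\int_D(f-f_0)^2/f_0\le\exp(Ct^{d+2\gamma}N^{-2\gamma})\le C.
\]
By the Cauchy--Schwarz inequality, events in $D$ that hold w.o.p.\ for constant intensity also hold w.o.p.\ for $\cP$. Neighbor ranks are invariant under similarities. So we may assume that $f_0=1$, $\cP\cap D=\cP_t$, and $y=y^0$ outside a set $Y$ of at most $C\xi t^d$ points.

Put $w(x,z)=Ce^{-cr}$ if $z$ is the $r$th neighbor of $x$ in $\cP_t$. By Stone's lemma \cite{Stone}, a point is among the first $r$ neighbors of at most $Cr$ points. Thus $\sum_xw(x,z)\le C$. Let $\rho_r(x)$ be the distance from $x$ to its $r$th neighbor. At most $r$ of the open balls $B(x,\rho_r(x)/2)$ share a point, as one sees by considering the largest. Hence $\sum_x\rho_r(x)^d\lesssim rt^d$. Since $d\ge2$ and $\#\cP_t\le2t^d$ w.o.p., we get $\sum_{x,z}w(x,z)|x-z|^2\lesssim t^d$. The Cauchy--Schwarz inequality now gives
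\begin{equation}\label{eq:glue}
\sum_{z\in Y}\sum_xw(x,z)|x-z|\lesssim\sqrt\xi\,t^d .
\end{equation}

Choose $t'$ uniformly in $[(1-2\eps)t,(1-\eps)t]$. Let $y'$ equal $y$ in $D_{t'}$ and $y^0$ outside. By (R1), the cost of $x$ under $y'$ exceeds its cost under $y$ (if $x\in D_{t'}$) or $y^0$ (if not) by at most the sum of $w(x,z)$ over the $z\in Y$ separated from $x$ by $\partial D_{t'}$. A pair is separated with probability at most $2|x-z|/(\eps t)$. Averaging and using (\ref{eq:glue}),
\[
m_t\le\sum_{x\in D_{(1-\eps)t}}e(x,y;\cP_t)+\sum_{x\notin D_{(1-2\eps)t}}e(x,y^0;\cP_t)+\frac{C\sqrt\xi}{\eps}t^{d-1}.
\]
In the first sum, $\cP_t$ can be replaced by the whole sample at negligible cost. The second is at most $C\eps t^{d-1}$ w.o.p., by (\ref{eq:tail}) with $\rho(x)=|x_d|$. Take $\xi=\eps^4$, apply Lemma~\ref{lem:conc} and a union bound over the cubes, and rename $\eps$.\qed
\end{proof}

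To apply Lemma~\ref{lem:cube} we must find flat pieces of boundary. Fix a smooth radial function $\eta$ of integral $1$, positive in the open unit ball $B_1$ and zero elsewhere. Put $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$. A partition of $B_1$ is \emph{flat} if it takes two values on the two sides of a hyperplane, which may miss $B_1$.

\begin{lemma}\label{lem:flat}
For all $M,\xi>0$ there is $\omega\in(0,\xi)$ with the following property. Let $v$ be a smooth map from $B_1$ to the probability simplex in $\R^Q$, within $L^1$ distance $\omega$ of a map into its vertices. If
\[
\int_{B_1}|\nabla v|_*\le M\qquad\text{and}\qquad\int\eta|\nabla v|_*-\Big|\int\eta\nabla v\Big|_*\le\omega,
\]
then $v$ is within $L^1$ distance $\xi$ of a flat partition.
\end{lemma}
\begin{proof}
Otherwise take counterexamples with $\omega\to0$. A subsequence converges in $L^1$ to a partition $u$. Integration by parts and lower semicontinuity give $\int\eta\,d|Du_i|\le|\int\eta\,dDu_i|$ for each $i$. So $Du_i$ has a constant direction, and each class is the intersection of $B_1$ with a half-space. If one class is a proper cap, another class shares a relatively open part of its flat face, and is therefore the complementary cap. Thus $u$ is flat, a contradiction.\qed
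\end{proof}

\begin{theorem}\label{thm:nn}
Under (A1)--(A2), for every local rule and every $Q\ge2$, we have $0<\sigma<\infty$, and $R_n/(\sigma n^{-1/d})$ $\Gamma$-converges to $W_{1-1/d}$. In particular, this holds for the $k$-NN classifier with any fixed $k\ge1$ and $q\in(0,1)$.
\end{theorem}
\begin{proof}
Put $p=1-1/d$. In the first two steps we use the original coordinates, in which boxes have side $\lambda/N$.

\emph{Compactness.} Let $\mu_n=N^{1-d}\sum_xe(x,y^n)\delta_x$, and suppose that its mass $NR_n(y^n)$ is bounded. Let $u_n$ be the partition of $\R^d$ given by the most frequent label on each inner box, and by label $1$ elsewhere. Call an inner box \emph{$\eps$-costly} if it violates the hypothesis of Lemma~\ref{lem:rigid}. There are at most $C\mu_n(\Omega)(N/\lambda)^{d-1}/c_\eps$ such boxes. For fixed $\eps$ their total volume is $O(\lambda/N)$.

For a small constant $\eps_0$, neighboring inner boxes with different labels are $\eps_0$-costly. So the faces between them have total area at most $C\mu_n(\Omega)$. The outer boundary of the union of inner boxes has bounded area. Hence a subsequence of $u_n$ converges in $L^1(\Omega)$ to a partition $u$, and
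\begin{equation}\label{eq:coercive}
|Du|_*(\Omega)\lesssim\liminf NR_n(y^n).
\end{equation}
For every small $\eps$, the labeling $y^n$ agrees with $u_n$ on all but $\eps\lambda^d$ points of each inner box that is not $\eps$-costly. Therefore $y^n\to u$.

\emph{Lower bound.} Let $J=\lfloor\sqrt{\log n}\rfloor$ and $\delta_j=N^{\beta-1}(\log n)^j$ for $0\le j\le J$. Define $v_0=\eta_{\delta_0}*u_n$ and $v_j=\eta_{\delta_j}*v_{j-1}$. Then $\|v_j-u_n\|_1\lesssim\delta_j$. The numbers $\int|\nabla v_j|_*$ are bounded and nonincreasing in $j$, so they drop by at most $C/J$ at some step $j$. Write $\delta=\delta_j$, $v=v_{j-1}$ and $\bar v=v_j$. The function
\[
\Delta=\eta_\delta*|\nabla v|_*-|\nabla\bar v|_*\ge0
\]
has integral $o(1)$.

Fix an open set $\Omega'\Subset\Omega$ and numbers $\tau,M,\eps$. Let $\xi$ be sufficiently small in terms of $\eps$, and take $\omega$ from Lemma~\ref{lem:flat}. Call $x\in\Omega'$ \emph{typical} if
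\[
\int_{B(x,\delta)}|\nabla v|_*\le M\delta^{d-1},\qquad\Delta(x)\le\frac\omega\delta,\qquad\int_{B(x,\delta)}|v-u_n|\le\omega\delta^d,
\]
and the $\xi$-costly boxes cover volume at most $\omega\delta^d$ of $B(x,\delta)$. Both $\delta_{j-1}$ and $\lambda/N$ are $o(\delta)$. By Fubini's theorem and Markov's inequality, the other points of $\Omega'$ have volume at most $C\delta/M+o(\delta)$.

Let $x$ be typical, and rescale $B(x,\delta)$ to $B_1$. By Lemma~\ref{lem:flat}, $v$ is within $\xi$ of a flat partition, with hyperplane $H$ say. It follows that
\[
\delta|\nabla\bar v(x)|_*\le\int_H\eta+C\xi .
\]
Counting box by box, $y^n$ disagrees with this flat partition on at most $C\xi(N\delta)^d$ points of the ball. Choose disjoint admissible cubes in the ball, with midplanes on $H$ up to the mesh of the nets, that cover all but area $\eps$ of $H\cap B_1$. Their side can be a small fixed multiple of $\delta$, depending only on $\eps$, such that $\eta$ varies by at most $\eps$ on each. For small $\xi$, Lemma~\ref{lem:cube} applies to all of them. Summing with the weight $\eta$ yields
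\[
(\eta_\delta*\mu_n)(x)\ge\sigma f(x)^p|\nabla\bar v(x)|_*-C\eps/\delta .
\]

Apply $\psi_\tau$ to each coordinate of $\bar v$. Its gradient vanishes almost everywhere outside the set where some coordinate of $\bar v$ lies in $(\tau,1-\tau)$. This set has volume at most $C\|\bar v-u_n\|_1/\tau\lesssim\delta/\tau$. Integrate the last inequality over its typical points, and use $|\nabla\bar v|_*\lesssim1/\delta$ at the others. We obtain
\[
NR_n(y^n)\ge(1-2\tau)\sigma\int_{\Omega'}f^p|\nabla\psi_\tau(\bar v)|_*-\frac{C\eps}\tau-\frac CM-o(1).
\]
Now $\psi_\tau(\bar v)\to u$ in $L^1$. Use lower semicontinuity, and then let $\eps\to0$, $M\to\infty$, $\tau\to0$ and $\Omega'\uparrow\Omega$. This gives $\liminf NR_n(y^n)\ge\sigma W_p(u)$.

\emph{Upper bound.} Let $u$ be polyhedral with boundary $S$, and let $\eps>0$. Fix a large $t>1/\eps$ with $\E m_t\le(\sigma+\eps)t^{d-1}$. Cover all but area $\eps$ of $S$ by finitely many small, disjoint, closed $(d-1)$-dimensional squares in the interiors of its faces. Dilate by $N$. Tile each square, up to its rim, by the midplanes of cubes of side $tf_0^{-1/d}$, where $f_0$ is the density at the center of the square.

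In each cube $D$ use an optimal labeling for the problem defining $m_t$, with the points $\cP\cap D$ and boundary labels given by $u$. Use $u$ elsewhere. These labelings $y^n$ converge to $u$. Since $t$ is fixed, each cube has mean cost at most $\E m_t+1$ if the squares are small enough. By concentration of local sums, the costs add up to at most $N^{d-1}(\sigma W_p(u)+C\eps)$ w.o.p.

It remains to bound the interactions that these costs omit. Let $Z$ be the union of $NS$ and the central subcubes where labels were free. Put $\rho(x)=\dist(x,Z)$ outside the cubes, and $\rho(x)=\max\{\dist(x,Z),\dist(x,\partial D)\}$ in a cube $D$. The ball $B(x,\rho(x))$ carries a single label or lies in $D$. By (R1), the omitted cost is at most a constant times the left side of (\ref{eq:tail}).

Let $S'$ be the part of $NS$ outside the open cubes. Then
\[
\rho(x)\gtrsim\min\{\sqrt t,\dist(x,S')\},\qquad\rho(x)\ge\dist(x,NS)-Ct.
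\]
The set $S'$ consists of the uncovered part of $NS$ and the boundaries of the midplanes. So the integral in (\ref{eq:tail}) is at most $CN^{d-1}(\eps+1/t+te^{-c\sqrt t}+o(1))$. Thus $\limsup NR_n(y^n)\le\sigma W_p(u)+C\eps$.

Finally, if $\sigma=0$, this upper bound contradicts (\ref{eq:coercive}) for a nonconstant $u$.\qed
\end{proof}

\subsection{Unsupervised Classification by the Plug-in Rule}

Let $Q=2$, with labels $\pm1$, and let $K(x)=e^{-|x|^2/2}$. The plug-in classifier of \cite{YH} is
\[
F_{T,y}(x)=\sgn\sum_{m\in T}y_mK\Big(\frac{x-X_m}h\Big).
\]
We assume that the bandwidth $h=h_n$ satisfies:

\textbf{(B)} $n^{-1/d+c_0}\le h\le n^{-1/(d+2\gamma)-c_0}$ for some $c_0>0$.

With $\kappa=nh^d$, this implies that both $1/\kappa$ and $h^\gamma\sqrt\kappa$ are at most $n^{-c}$. In this subsection we dilate space by $1/h$, so that $\cP$ has intensity $\kappa f$. Let $e(x)$ be the term of (\ref{eq:error}) belonging to the point $x$, and let $\Phi$ be the standard normal distribution function. Put
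\[
V(x)=\frac1\kappa\sum_{z\in\cP}y(z)K(x-z),\qquad s=\Big(\frac{\pi^{d/2}(1-q)}{q\kappa}\Big)^{1/2},\qquad G=2(2\pi)^{\frac{d-1}2}.
\]

\begin{lemma}\label{lem:vote}
Fix $\eps>0$, a Lipschitz function $g:\R\to[0,1]$, and a smooth positive function $\tilde f$ on $\overline\Omega$. Put $w=V/(s\tilde f^{1/2})$. W.o.p., for all labelings and all $x$ at distance at least $\log n$ from the boundary of the domain:
\begin{enumerate}
\item[(a)] $|\nabla V(x)|\le(1+n^{-c})Gf(x)$.
\item[(b)] If $x\in\cP$, then $\big|e(x)-\Phi\big(-y(x)V(x)/(s\sqrt{f(x)})\big)\big|\le n^{-c}$. If also $y(x)V(x)\ge s\log n$, then $e(x)\le n^{-2}$.
\item[(c)] With $\mu=\kappa\int_{B(x,1)}g(w)f$, we have $\big|\sum_{z\in\cP\cap B(x,1)}g(w(z))-\mu\big|\le\eps\mu+\plog$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Bernstein's inequality, (A2) and a union bound over a fine grid, the sums
\[
\frac1\kappa\sum_z|\partial_\nu K(x-z)|\qquad\text{and}\qquad\frac1\kappa\sum_zK(x-z)^2
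\]
equal $Gf(x)$ and $\pi^{d/2}f(x)$ up to $O(n^{-c})$, uniformly in $x$ and the unit vector $\nu$. The first estimate gives (a). Given the points, the vote at $x$ is a sum of independent bounded terms. Its mean is $q(\kappa V(x)-y(x))$ and its variance is $q(1-q)\sum_{z\ne x}K(x-z)^2$. The Berry--Esseen and Hoeffding inequalities give (b).

For (c), note that $|K(a+ib)|=e^{|b|^2/2}K(a)$. So, for every labeling, $V$ extends to an entire function bounded by a constant on the polydisc of radius $4$ about $x$. On $B(x,2)$ it is within $n^{-3}$ of a polynomial of degree $C\log n$ with bounded coefficients. These polynomials have a deterministic $n^{-3}$-net of size $e^{\plog}$. Apply Bernstein's inequality to each member of the net and each $x$ in a grid of mesh $n^{-3}$, using the balls of radii $1\pm n^{-2}$. A union bound gives (c).\qed
\end{proof}

\begin{theorem}\label{thm:pi}
Under (A1)--(A2) and (B), for the plug-in classifier with $Q=2$, $R_n/a_n$ $\Gamma$-converges to $W_{1/2}$, where
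\[
a_n=\sqrt{\frac2\pi}\,\frac{hs}G=(4\pi)^{-d/4}\Big(\frac{1-q}{q\,n\,h^{d-2}}\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
\emph{Compactness and lower bound.} Fix small $\eps,\tau>0$. Put
\[
g(r)=(\Phi(-|r|)-\eps)_+,\qquad I=\int g,\qquad\Theta(r)=\frac1I\int_{-\infty}^rg.
\]
Note that $I\to\sqrt{2/\pi}$ as $\eps\to0$. Take $\tilde f$ uniformly close enough to $f$, and put $U=\Theta(w)$. By Lemma~\ref{lem:vote}(a) and (b),
\begin{equation}\label{eq:band}
e(z)\ge g(w(z)),\qquad|\nabla U|\le(1+\eps)\frac{G\sqrt f}{sI}\,g(w).
\end{equation}
Here the derivative of $\tilde f$ is harmless, because it is $O(h)$ and $g$ has compact support. Let $\bar U(x)$ be the mean of $U$ on $B(x,1)$, and let $\mu(x)=\kappa\int_{B(x,1)}g(w)f$.

Suppose that $\mu(x)\le\kappa^{1/4}$. Then $\int_{B(x,1)}|\nabla U|\lesssim\kappa^{-1/4}$. Also, the part of the ball where $U$ lies in a fixed compact subset of $(0,1)$ has volume $o(1)$. By Poincar\'e's inequality, $U$ is within $o(1)$ of the constant $0$ or the constant $1$ in $L^1(B(x,1))$. Thus $\nabla\psi_\tau(\bar U)(x)=0$.

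If instead $\mu(x)>\kappa^{1/4}$, Lemma~\ref{lem:vote}(c) gives $\sum_{z\in B(x,1)}e(z)\ge(1-2\eps)\mu(x)$. In both cases, (\ref{eq:band}) implies
\[
\frac1{|B_1|}\sum_{z\in B(x,1)}e(z)\ge(1-C\eps-2\tau)\frac{\kappa sI}G\sqrt{f(x)}\,|\nabla\psi_\tau(\bar U)(x)|.
\]
Integrate and return to the original coordinates. For any open $\Omega'\Subset\Omega$ we get
\begin{equation}\label{eq:pilower}
R_n(y)\ge(1-C\eps-2\tau)\frac{hsI}G\int_{\Omega'}\sqrt f\,|\nabla\psi_\tau(\bar U)|.
\end{equation}

Now let $R_n(y^n)=O(a_n)$. The set where $\mu>\kappa^{1/4}$ has original volume $O(h^dna_n\kappa^{-1/4})=O(h\kappa^{1/4})=o(1)$. Together with (\ref{eq:pilower}), this shows that a subsequence of $\psi_\tau(\bar U)$ converges locally in $L^1$ to the indicator of a set $A$ of finite perimeter in $\Omega$.

Where $\mu(x)\le\kappa^{1/4}$, apply Lemma~\ref{lem:vote}(c) to $\Theta$ and $1-\Theta$. It shows that $1_{\{V(z)>0\}}=\psi_\tau(\bar U(x))$ for all but $o(\kappa)$ points $z$ in $B(x,1)$. By part (b), a point with $y^n(z)V(z)\le0$ has $e(z)\ge1/3$, so there are only $o(n)$ such points. Hence $y^n\to u=(1_A,1_{\Omega\setminus A})$. In particular, $A$ does not depend on $\eps$ and $\tau$. Lower semicontinuity in (\ref{eq:pilower}), followed by $\eps,\tau\to0$, proves (i).

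\emph{Upper bound.} Let $u$ be polyhedral, let $y^0$ be the labeling it induces, and let $V^0$ be the corresponding vote. On the boundary, $V^0$ has sampling noise of the same order as $s$. We cancel this noise by moving the boundary slightly.

Put $M=\lceil\log^8n\rceil$ and $L=\log^6n$. For each face, choose coordinates $x=(x',x_d)$ such that $y^0=\sgn x_d$ near it. The \emph{core} of the face consists of its points at distance at least $L$ from its rim, the other faces and the boundary of the domain. Define the \emph{deep core} likewise with $2L$. Let $p_m$ be the Gaussian density on $\R^{d-1}$ with covariance $m$ times the identity, and set
\[
\zeta_m(x')=\frac1{2\kappa}\sum_{z\in\cP}\sgn(z_d)\,e^{-z_d^2/2}\,p_m(x'-z').
\]
Then $p_1*\zeta_m=\zeta_{m+1}$. On the core, for $m\le M+1$, the mean of $\zeta_m$ is $O(h^\gamma\plog)$ by (A2) and symmetry. Its variance is $O(\kappa^{-1}m^{-(d-1)/2})$. The same bounds hold for its gradient. By Bernstein's inequality and (B), w.o.p.\ we have on the whole core
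\begin{equation}\label{eq:noise}
|\zeta_m|+|\nabla\zeta_m|\lesssim s\,\big(m^{-(d-1)/4}\log n+n^{-c}\big).
\end{equation}
In particular $\zeta_{M+1}=o(s)$. Define
\[
\phi(x')=\frac1{f(x',0)}\sum_{m=1}^M\zeta_m(x'),
\]
so that $|\phi|\le s\,\plog$. Put $y^n(x)=\sgn(x_d+\phi(x'))$ when $x'$ is in the core and $|x_d|\le1$. Keep $y^0$ elsewhere. Then $y^n\to u$.

To compute the vote, tile the layer $|x_d|\le1$ over the core by boxes of base side $\kappa^{-1/(4d)}$ and height $s\kappa^{-1/(4d)}$. Their mean counts are of order $\kappa^{1/4}$. So w.o.p.\ every count equals its mean up to a factor $1+O(n^{-c})$. By (\ref{eq:noise}), $\phi$ varies by $O(sn^{-c})$ over each base. We can therefore replace sums over these boxes by integrals, even though $\phi$ depends on the sample.

Let $x'$ be in the deep core and $|x_d|\le s\,\plog$. The relabeled points contribute $G\,p_1*(f\phi)(x')+O(sn^{-c})$ to $V(x)$. Moreover, $V^0(x',0)=G\zeta_1(x')$ up to a negligible term, and $\partial_dV^0=Gf+O(n^{-c})$ in this layer by Bernstein's inequality. Adding these,
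\[
V(x)=G\Big(fx_d+\zeta_1+\sum_{m=2}^{M+1}\zeta_m\Big)+O(sn^{-c})=Gf\,(x_d+\phi(x'))+o(s).
\]
Lemma~\ref{lem:vote}(b) now gives $e(x)\le\Phi(-G\sqrt f\,|x_d+\phi|/s+o(1))+n^{-c}$. Summing over the boxes and the faces, these points contribute at most
\[
(1+o(1))\,h^{1-d}\,\frac{\kappa s}G\int_\R\Phi(-|r|)\,dr\;W_{1/2}(u)=(1+o(1))\,na_nW_{1/2}(u).
\]

The other points contribute $o(na_n)$. First, over the deep core and for $|x_d|\le\log n$, we have $\sgn(x_d)V(x)\ge c\min(|x_d|,1)-s\,\plog$. So $e(x)\le n^{-2}$ outside the layer just treated, if its power of $\log n$ was chosen large enough. Second, a point farther than $\log n$ from the cluster boundary is classified correctly as soon as one training point lies within distance $1$. This fails with probability at most $e^{-c\kappa}$. Third, the parts of the faces outside the deep cores have area $O(h^{2-d}L)$, since $u$ is polyhedral and $\Omega$ is convex. So the remaining points number at most $\kappa h^{2-d}\plog$. This is $o(na_n)$ by (B), because $na_n$ is of order $\sqrt\kappa\,h^{1-d}$.\qed
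\end{proof}

\subsection{Consequences for Low Density Separation}

Fix $b\in(0,1/Q)$. A labeling is \emph{balanced} if each class has at least $bn$ points. A partition is balanced if $\int_{A_i}f\ge b$ for each $i$. Let $W_p^*$ be the infimum of $W_p$ over balanced partitions.

\begin{theorem}\label{thm:cons}
In the setting of Theorem~\ref{thm:nn}, let $p=1-1/d$ and $a_n=\sigma n^{-1/d}$. In the setting of Theorem~\ref{thm:pi}, let $p=1/2$ and let $a_n$ be as defined there. Let $\hat y^n$ minimize $R_n$ over all balanced labelings. Then almost surely
\[
R_n(\hat y^n)/a_n\to W_p^*\in(0,\infty),
\]
and every subsequence of $\hat y^n$ has a further subsequence converging to a balanced minimizer of $W_p$. If the minimizer is unique up to relabeling, the fraction of points on which $\hat y^n$ disagrees with it tends to $0$ after relabeling.
\end{theorem}
\begin{proof}
In a balanced partition some class has mass above $b$. Insert a small ball of each other class near a density point of this class, with equal radii. This makes all constraints strict at an arbitrarily small cost in $W_p$. For the new partition, the labelings in Definition~\ref{def:gamma}(ii) are eventually balanced. Hence $\limsup R_n(\hat y^n)/a_n\le W_p^*$.

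By (i), every subsequence has a further subsequence with a limit $u$ such that $W_p(u)\le\liminf R_n(\hat y^n)/a_n$. This limit is balanced, so it is a minimizer and the values converge. It is not constant, so $W_p^*>0$. For the last claim, approximate the class indicators in $L^1$ by continuous functions and use the strong law of large numbers.\qed
\end{proof}

The plug-in bound of \cite{YH} has order $h$ and weight $f$. The optimal hold-out error is smaller by a factor of order $\sqrt{nh^d}$ and has weight $\sqrt f$. The weights can rank boundaries differently. Tripling the area of a boundary while dividing the density on it by four lowers $W_1$ and raises $W_{1/2}$.

\begin{remark}
The condition $q<1$ cannot be dropped from Theorem~\ref{thm:nn}. For $q=k=1$, (\ref{eq:error}) is the leave-one-out error. It vanishes for every labeling that is constant on the components of the nearest neighbor graph. These components are finite for a homogeneous Poisson process \cite{HM}. So every polyhedral partition is a limit of labelings with zero error.
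\end{remark}

\subsection{Connection to Graph Cuts and Diffusion Maps}

For $k=1$, the error (\ref{eq:error}) is a graph cut in which the $r$th neighbor has weight $q(1-q)^{r-1}$. Theorem~\ref{thm:cons} is therefore a consistency theorem for cuts at bounded weighted degree. The proof extends to the ordinary $k$-NN graph, which joins each point to its $k$ nearest neighbors.

For fixed $k$ this graph has small components, so we partition its largest component $\cG_n$. Let $\mathrm{Cut}_k(y)$ count the ordered pairs $(x,z)$ in $\cG_n$ with different labels such that $z$ is among the $k$ nearest neighbors of $x$. In the definitions of balance and convergence, replace $n$ by $|\cG_n|$.

\begin{theorem}\label{thm:graph}
There is $k_0$, depending only on $d$, such that for each fixed $k\ge k_0$ and $Q\ge2$ the conclusions of Theorem~\ref{thm:cons} hold for $\mathrm{Cut}_k$ on $\cG_n$. Here $p=1-1/d$ and $a_n=\sigma'n^{1-1/d}$, with $\sigma'\in(0,\infty)$ independent of $f$.
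\end{theorem}
\begin{proof}
The function $\Psi(a)=k^{-1}\#\{1\le j\le k:a_j\ne a_0\}$ satisfies (R1). Property (R2) was used only through (\ref{eq:cell}), in Lemmas~\ref{lem:rigid} and~\ref{lem:conc}. We replace that estimate and then adapt the two lemmas. Space is dilated by $N$.

\emph{Good cells.} For a cell $z$ of large side $\ell$, cut $9z$ into cubic \emph{sites} of side $\ell_0$, each with between $k/(2C_1)$ and $k/C_1$ points on average. Call a site \emph{open} if every site of this grid within distance $5C_2\ell_0$ has between half and twice its mean count. Choose $C_1$ and then $C_2$ large, depending only on $d$.

Within distance $4C_2\ell_0$ of an open site, points in the same or touching sites are joined by edges. An edge whose segment meets an open site has length at most $C_2\ell_0$. Otherwise the neighbor ball defining it would contain a ball of that radius meeting the site, and hence more than $k+1$ points. So such an edge is connected to the points of the site.

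Openness has bounded range of dependence, and its probability tends to $1$ as $k\to\infty$. Call $z$ \emph{good} if $9z$ contains a connected set $O_z$ of open sites that meets every lattice path in $9z$ of diameter at least $\ell/10$. For $k\ge k_0$, a cell is bad with probability at most $Ce^{-c\ell}$. Indeed, outside an event of that probability, all clusters of touching closed sites have diameter below $\ell/(100d)$. Planar duality in a slice then gives an open crossing; let $O_z$ be its cluster. Each component of the complement of $O_z$ has an inner boundary of closed sites that is connected by touching \cite[Lemma 2.1]{DP}. Hence that component has diameter below $\ell/10$.

Let $z$ be good, and let $x\in3z$ have a graph component of diameter at least $\ell$. Follow a path from $x$ until it leaves $B(x,\ell/2)$. It meets $O_z$, so $x$ is connected to $O_z$ within distance $C\ell$ of $z$. Call $z$ \emph{pure} if it is good and no cut edge lies within this distance. All such points $x$ then have one label, and touching pure cells have the same label.

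\emph{The largest component.} Call a point \emph{linked} if its component has diameter at least $\log^3n$. For $\ell=\log^2n$, w.o.p.\ all cells away from the boundary are good. So the linked points outside a boundary layer of width $\plog$ lie in one component.

W.o.p.\ being linked is determined within distance $2\log^3n$. At this scale the process is homogeneous up to $o(1)$ in total variation. By concentration of local sums, the linked points form a fraction $\vartheta+o(1)$ of each inner box. Here $\vartheta$ is the probability that a typical point of a homogeneous Poisson process lies in an infinite component. It is positive because good cells percolate for large constant $\ell$. Hence $\cG_n$ coincides with the linked points in the inner boxes, and its normalized empirical measure converges to $f\,dx$.

\emph{Lemma~\ref{lem:rigid}.} With the new notions of good and pure, its proof gives the same conclusion for the linked points. Define $u_n$ from their labels. Extend a labeling of $\cG_n$ by giving each other component the label of $u_n$ at one of its points. This costs nothing. In each inner box that is not $\eps$-costly, the extension agrees with $u_n$ on all but $(\eps+o(1))\lambda^d$ points. This, with the bound on the boundary of $u_n$, is all that the proof of Theorem~\ref{thm:nn} takes from the lemma.

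\emph{Lemma~\ref{lem:conc}.} Take $\ell\sim\log^2t$, so that w.o.p.\ all cells away from $\partial D_t$ are good. In an optimal labeling, consider the components of diameter below $\ell$ inside $D_{t-\sqrt t}$. Give each the label of a nearest point whose component has diameter at least $\ell$. The labeling remains optimal. Suppose a cell is at distance $C\ell$ from all cut edges, from $\partial D_t$, from $\partial D_{t-\sqrt t}$ and from the midplane. Then all points within distance $20d\ell$ have one label, and resampling the cell costs nothing. So $V\le(m_t+t^{d-1})\plog\le t^{d-1/2}$ w.o.p., as required.

The remaining proofs apply unchanged, with the labelings of the upper bound restricted to $\cG_n$. They give $\sigma'=k\sigma$.\qed
\end{proof}

The limiting weights can also be read in terms of Diffusion maps \cite{CL}. For the kernel $K((x-z)/h)/(f(x)f(z))^\alpha$, the expected cut across a fixed smooth boundary is asymptotically proportional to $W_{2-2\alpha}$. The bound of \cite{YH} leads to $\alpha=1/2$. The normalizations whose weights match the hold-out errors are $\alpha=1/2+1/(2d)$ for the NN classifier and $\alpha=3/4$ for the plug-in classifier.

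\section{Conclusion}\label{sec:end}

Minimizing the hold-out error of a nearest neighbor or plug-in classifier over all balanced labelings is a consistent clustering method. Every local rule, including the $k$-NN classifier for any fixed $k$, has the limiting criterion $\int_Sf^{1-1/d}$. The plug-in classifier has the criterion $\int_Sf^{1/2}$. Our results concern global minimizers, and give neither an algorithm nor a rate of convergence. They do not cover voting with growing $k$, or the plug-in rule with more than two clusters or a bandwidth outside (B).

\end{document}
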